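# A Quasi-Polynomial Characterization of Exact Causal Adjustment on Structured Probabilistic Circuits with Untied Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Backdoor adjustment is #P-hard on structured decomposable probabilistic circuits, and becomes tractable under suitable determinism conditions. This leaves open which circuits admit exact adjustment. We answer the question, up to a quasi-polynomial, for every structured architecture with finite domains and untied weights, assuming that the events conditioned on have positive probability. The answer is one integer $\kappa$. For backdoor adjustment, it counts the ways in which the circuit's own latent variables confound treatment and outcome.

On an architecture of size $s$, the value of the backdoor or frontdoor formula, written as a fraction, has at least $\kappa/2s$ bits for most integer weights in a range of $O(s^2)$-bit numbers. Conversely, a single algorithm computes it in time $(s\kappa+s)^{O(\log s)}$, up to a polynomial in the bit length of the weights. This algorithm is therefore quasi-polynomially optimal on each architecture, with no complexity assumption. The same parameter governs the structured circuit size of any product of boundedly many marginals and their reciprocals. For full-support architectures on right-linear vtrees, we deduce that small structured circuits for all prefix conditionals force a small strongly deterministic representation.

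## 1 Introduction

Causal identification expresses the effect of an intervention in terms of an observational distribution $p$ [13]. The best-known expressions are the backdoor and frontdoor formulae:

$$p_x(y)=\sum_z p(z)\,p(y\mid x,z),\qquad p_x(y)=\sum_z p(z\mid x)\sum_{x'}p(x')\,p(y\mid x',z).$$

In high dimensions these sums have exponentially many terms. Wang and Kwiatkowska [16] asked for model classes on which they can nevertheless be evaluated exactly. They showed that backdoor adjustment is #P-hard on structured decomposable probabilistic circuits (PCs), even deterministic ones. They also gave polynomial-time algorithms for strongly deterministic PCs with a suitable vtree.

Their hardness result concerns one family of circuits, and their algorithms concern another. Neither tells a modeller whether some other architecture could be used, perhaps with a different algorithm.

In this paper, we fix an arbitrary structured architecture and let its weights vary independently, as they do in learning. We attach to the architecture and the formula a combinatorial quantity $\kappa$, the *number of poles*, and prove that it determines the cost of exact adjustment up to a quasi-polynomial. Many poles make the exact answer too long to write as a fraction (Theorem 1). Few poles force the summand to have a small circuit, even when the conditionals inside it have none (Theorem 2). Thus, in this setting, **whenever the exact answer is usually short, it can always be computed in quasi-polynomial time** (Theorem 3).

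**Related Work** The compositional analysis of PCs is due to Vergari et al. [15]. The sufficient conditions of [16] were weakened to marginal determinism in [17] and refined in [18]. The hardness results in these works apply to whole classes of circuits. Ours apply to each architecture, in the spirit of the conditional results on the necessity of low treewidth in graphical models [4]. The closest converse we know is that of Bell and Smertnig [3]: a rational series has a rational entrywise reciprocal on its support exactly when it has an unambiguous automaton. That theorem is qualitative and does not concern quotients with cancellation.

Our proofs use the rank-halving and Möbius arguments of Lovász and Saks [8], which extend the protocol of Aho, Ullman and Yannakakis [1]. The procedure that builds the output circuit is exact learning of weighted automata [2, 6, 9], also known as cross interpolation [11]. Our contribution is the parameter and the two bounds that show this procedure to be nearly optimal.

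## 2 Preliminaries

A *vtree* is a full binary tree whose leaves are the variables $\boldsymbol V$, each with a finite domain. We use the usual alternating form of a smooth, structured decomposable PC.

An *architecture* gives each vtree node $m$ a set of *states* (its sum nodes) and a set of *rules* (their outgoing edges). The root has one state. A rule at an internal node is a triple $(k,k_l,k_r)$, representing an edge from state $k$ to the product of one state of each child. A rule at a leaf is a pair $(k,a)$, where $a$ is a value of its variable. The *size* $s\ge2$ is the number of rules. We assume that every state has a rule and that every value occurs in one.

Each rule $\rho$ has its own weight $\theta_\rho>0$; this is what *untied* means. A *run* selects one rule at each node so that the selected rules agree on states. For a partial assignment $e$, put

$$C(e)=\sum_{\text{runs agreeing with }e}\ \prod_{\rho\text{ in the run}}\theta_\rho,\qquad p(e)=C(e)/C(\emptyset).$$

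The rule $R_m$ selected at $m$ is a latent variable of the circuit [12]. Unless numerical weights are specified, we work over the field $\mathbb Q(\theta)$.

A *signed circuit* is an architecture with weights of arbitrary sign. The *rank at $m$* of a function is the rank of its matrix, with rows indexed by assignments below $m$ and columns by assignments to the other variables. A signed circuit of size $T$ has rank at most $T$ at every node of its vtree.

**Definition 1** (Flat Formula). *A flat formula is a function*

$$F(w)=\prod_i A_i(w)\Big/\prod_j D_j(w)$$

*with at most $d$ factors. Each factor is a marginal $C(e)$, where $e$ sets some variables to constants and others to arguments in $w$. We require that no $D_j(w)$ is zero. The value of $F$ is $\sum_w\lambda(w)F(w)$, where $\lambda(w)=\prod_V\lambda_V(w_V)$ is soft evidence, equal to $1$ by default.*

Here $w_V$ is the tuple, possibly empty, of the at most $d$ arguments that are copies of $V$. Throughout, $d$ is fixed, implicit constants depend only on $d$, and logarithms are binary. Each $w_V$ has $s^{O(1)}$ values, and $w$ has $2^{O(s)}$ values.

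Up to the normalizers $C(\emptyset)$ and $C(\emptyset)C(x)$, the backdoor and frontdoor formulae are the values of

$$F_{\rm BD}(z)=\frac{C(z)\,C(x,y,z)}{C(x,z)},\qquad F_{\rm FD}(x',z)=\frac{C(x,z)\,C(x')\,C(x',y,z)}{C(x',z)}.$$

Here $\boldsymbol X,\boldsymbol Y,\boldsymbol Z$ are disjoint sets of any dimension. Conditionals, the mediation formula, and the g-formula with boundedly many stages are also flat.

## 3 Tractability of Adjustment on a Given Architecture

Fix $e$ with $C(e)\ne0$. Call a state or rule *active* if it occurs in a run agreeing with $e$.

**Definition 2** (Block). *Delete the vtree edge above every node that has exactly one active state. A block of $C(e)$ is the set $\beta$ of active rules in one remaining component. Its polynomial $P_\beta$ is the total weight of all consistent selections of one rule of $\beta$ at each node of the component.*

A block is thus a maximal region across which the evidence leaves the latent states undetermined.

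**Proposition 1** (Factorization). *The factorization of $C(e)$ into irreducibles is $\prod_\beta P_\beta$, taken over its blocks. Distinct blocks have non-proportional polynomials. The block at a node $m$ and the posterior $p(R_m\mid e)$, as a function of $\theta$, determine each other.*

**Definition 3** (Pole). *A block is a pole of $F$ if, for some $w$ with $F(w)\ne0$, it is a block of more denominators $D_j(w)$ than numerators $A_i(w)$. We write $\kappa$ for the number of distinct poles.*

For backdoor adjustment this has a causal reading. When $C(x,y,z)\neq0$, the block of $C(x,z)$ at $m$ fails to cancel exactly when

$$p(R_m\mid z)\ \ne\ p(R_m\mid x,z)\ \ne\ p(R_m\mid x,y,z).$$

That is, $R_m$ is associated with the treatment given the covariates, and with the outcome given both. Up to a factor of $s$, the number $\kappa$ counts the distinct posteriors of these internal confounders.

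**Theorem 1** (Lower Bounds). *Let $F$ be a flat formula with $\kappa$ poles on an architecture of size $s$.*

*(a) Let $M=2^{cs^2}$, for a sufficiently large constant integer $c$. Draw the weights and the soft evidence independently and uniformly from $\{M+1,\dots,2M\}$. With probability at least $9/10$, the value of $F$ has reduced denominator at least $2^{\kappa/2s}$. For the backdoor and frontdoor formulae, this holds for $p_x(y)$ itself, without soft evidence.*

*(b) Suppose that, for a set of weights of positive measure, $F$ has a signed circuit of size at most $T$ on some vtree. Then $\kappa\le s^{O(1)}T^3$.*

For example, take binary variables and an architecture with full support. Suppose that every $(x,z)$ leaves at least two active states at each non-root node. Then $C(x,z)$ has a single block, whose leaf rules identify $z$. This block loses a rule when $y$ is observed and gains one when $x$ is forgotten. Hence $\kappa=2^{|\boldsymbol Z|}$ for backdoor adjustment.

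This applies to mixtures of two product distributions and to fully connected circuits of width at least two. It also applies to naive Bayes with class $Y$, which is deterministic and has linear size. Exact adjustment on that model takes exponential time unconditionally.

## 4 Exact Causal Inference via Cancellation

We now show that, up to a quasi-polynomial, poles are the only obstruction. Evaluating the formula one operation at a time cannot achieve this.

To see why, let $\boldsymbol Z=(Z_0,\boldsymbol Z')$ be binary, and use the vtree $(Z_0,(\boldsymbol Z',(X,Y)))$.

- When $Z_0=0$, draw $(X,\boldsymbol Z')$ from a mixture of two products, and let $Y$ depend on $X$ alone.
- When $Z_0=1$, draw $(Y,\boldsymbol Z')$ from such a mixture, and let $X$ be independent.

Both $p(y\mid x,z)$ and $1/p(x\mid z)$ have at least $2^{|\boldsymbol Z'|}$ poles, so for almost all weights they need exponential structured circuits. In $F_{\rm BD}$, however, the first mixture cancels against $C(x,y,z)$ and the second against $C(z)$. Only one pole remains.

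**Few Poles Imply Low Rank** In general, exponentially many blocks may cancel, in a pattern that varies with $w$ and is not exposed by any deterministic sum node. Our main technical result controls all such patterns.

**Theorem 2** (Rank Bound). *A flat formula with $\kappa$ poles on an architecture of size $s$ has rank at most $(s\kappa+s)^{O(\log s)}$ at every node of the architecture's vtree, for all positive weights. If its denominators have $\kappa^*$ distinct blocks in total, the rank is also at most $(s\kappa^*+s)^{O(1)}$.*

**Tractable Evaluation** Exact learning turns this bound into an algorithm, which need not know $\kappa$.

**Proposition 2** (Evaluation). *Suppose that a flat formula has rank at most $r$ at every node, for given rational weights and soft evidence of bit length $\ell$. Then a signed circuit for it, and its value, can be computed deterministically in time $\mathrm{poly}(s,r,\ell)$.*

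**Theorem 3** (Characterization of Backdoor and Frontdoor Adjustment). *Consider any family of architectures with untied weights, each with a backdoor or frontdoor query whose denominators do not vanish. The following are equivalent.*

1. *The number of poles is quasi-polynomial in $s$.*
2. *Some algorithm outputs $p_x(y)$ as a fraction in quasi-polynomial time, for all positive rational weights.*
3. *The summand $F$ has signed structured circuits of quasi-polynomial size, for all positive weights.*

*Moreover, suppose that an algorithm tailored to one architecture outputs this fraction in $T$ bit operations on half of the weight vectors in Theorem 1(a). Then the algorithm of Proposition 2 takes time $(sT)^{O(\log s)}\mathrm{poly}(\ell)$ on all positive rational weights.*

The exponent in Theorem 2 cannot be made constant.

**Proposition 3** (Tightness). *There are architectures of arbitrarily large size $s$ on which $F_{\rm BD}$ has no poles, yet has rank $s^{\Omega(\log s)}$ at some node, for all positive weights.*

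**The Role of Determinism** The conditions for backdoor and frontdoor adjustment in [16, 17, 18] imply $(\boldsymbol X\cup\boldsymbol Z)$-determinism. Given $(x,z)$, every node whose scope meets $\boldsymbol X\cup\boldsymbol Z$ then has one active rule. The blocks in each remaining subtree are determined by its top state. Hence $\kappa^*\le s+s^2$, and we recover polynomial time, although with a larger exponent.

There is also a converse. The conditioning algorithm of [16] applies to strongly deterministic PCs, and on a right-linear vtree it conditions on any prefix of the variables. Up to a polynomial, no other full-support architecture can do this.

**Corollary 1** (Necessity of Strong Determinism). *Take a full-support architecture on the right-linear vtree $V_1,\dots,V_n$. Suppose that each $p(V_{>i}\mid V_{\le i})$ has a signed structured circuit of size at most $T$, for a set of weights of positive measure. Then, for all positive weights, $p$ has a strongly deterministic PC of size $s^{O(1)}T^3$ on the same vtree.*

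## 5 Conclusion

For structured architectures with untied weights, the number of poles determines the cost of exact backdoor and frontdoor adjustment up to a quasi-polynomial. For backdoor adjustment, an architecture may contain any amount of nondeterminism, provided that the part linking treatment to outcome has few distinct posteriors.

Our lower bounds concern exact fractions and exact structured circuits, and do not exclude approximation. Tied weights and formulae with nested divisions fall outside the characterization. We also leave open whether polynomially many poles allow the number $p_x(y)$ to be computed in polynomial time. By Proposition 3, this cannot be done by compiling the summand on the given vtree.

## A Proofs

### A.1 Proof of Proposition 1

The runs agreeing with $e$ are exactly the consistent selections of active rules. Consistency is automatic across a deleted edge, so $C(e)=\prod_\beta P_\beta$. The variables occurring in $P_\beta$ are exactly the weights of $\beta$. Distinct blocks therefore have non-proportional polynomials.

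Suppose that $P_\beta$ is a product of two nonconstant polynomials. It is homogeneous of degree one in the weights at each node of its component. Factors of a homogeneous polynomial are homogeneous, so the weights at each node occur in exactly one factor. By connectedness, some node $m$ and its parent belong to different factors. Every active rule at $m$ then shares a monomial with every active rule at its parent. All these rules must name the same state at $m$, so that edge would have been deleted. This proves irreducibility.

If $\beta$ is the block at $m$, then

$$p(R_m=\rho\mid e)=\theta_\rho\,\partial_\rho P_\beta/P_\beta,$$

so the block determines the posterior. Conversely, if only one rule is active at $m$, all edges at $m$ are deleted and the block is that rule. Otherwise, for active $\rho$, the numerator is a nonzero proper subsum of $P_\beta$. The reduced denominator of the posterior is then $P_\beta$. $\square$

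In particular, $\beta$ is a pole exactly when $P_\beta$ divides the reduced denominator of some $F(w)$.

### A.2 Proof of Theorem 1

Let $\Phi=\sum_w\lambda(w)F(w)$. Write $\operatorname{ord}_P$ for the exponent of an irreducible $P$ in a rational function, with $\operatorname{ord}_P0=\infty$. We first show that poles survive summation.

**Lemma 1.** *Suppose that the entries of $\lambda$ are indeterminates, or that $\lambda=1$ and $F$ is $F_{\rm BD}$ or $F_{\rm FD}$. For each pole, its polynomial $P$ satisfies $\operatorname{ord}_P\Phi=\min_w\operatorname{ord}_PF(w)$.*

*Proof.* Consider a multigrading in which $P$ is homogeneous. A power of $P$ divides a polynomial exactly when it divides every homogeneous component. After clearing denominators, it follows that the order of a sum of homogeneous rational functions of distinct degrees is the minimum of their orders.

With soft evidence, grade by the variables $\lambda$. The monomials $\lambda(w)$ are distinct, which proves the claim.

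For $F_{\rm BD}$, give each leaf rule assigning $Z_i=a$ the unit degree indexed by $(Z_i,a)$, and give other rules degree zero. Each factor of $F_{\rm BD}(z)$ is homogeneous of the degree that records $z$. Hence so is $F_{\rm BD}(z)$. The polynomial $P$ is homogeneous because it divides some $C(x,z)$.

For $F_{\rm FD}$, apply this grading to $\sum_zF_{\rm FD}(x',z)/C(x')$ for each fixed $x'$, and multiply back by $C(x')$. Then apply the corresponding grading for $\boldsymbol X$ to the sum over $x'$. Since $P$ divides some $C(x',z)$, it is homogeneous in both gradings. $\square$

*Proof of (a).* Assume $\kappa>0$. Let $Q$ be the product of the pole polynomials, each raised to its largest multiplicity in a reduced denominator of an $F(w)$. Put $U=Q\Phi$.

There are at most $2^s$ blocks, and each $QF(w)$ is zero or a product of block polynomials. Thus $U$ is an integer polynomial whose degree, and the logarithm of whose coefficient sum, are $2^{O(s)}$. By Lemma 1, no pole polynomial divides $U$.

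Some weight $t$ occurs in $n\ge\kappa/s$ pole polynomials. Write them as $P_i=a_it+b_i$, where $a_i\neq0$ and $b_i$ do not involve $t$. Define

$$\Delta=\prod_i a_i^{\deg_tU}\,U|_{t=-b_i/a_i}\ \cdot\prod_{i<j}(a_ib_j-a_jb_i).$$

The $P_i$ are distinct irreducibles not dividing $U$, so $\Delta$ is a nonzero integer polynomial. Its degree is $2^{O(s)}$. For large $c$, the Schwartz–Zippel lemma shows that, with probability at least $0.99$, it remains nonzero after all variables other than $t$ are drawn.

Fix such a draw. The integer $\Delta$ has $\omega\le\log|\Delta|\le2^{O(s)}\log M$ distinct prime factors. A prime that divides $P_i(t)$ but not $\Delta$ divides neither $U(t)$ nor any other $P_j(t)$. It therefore divides the reduced denominator of $\Phi$, and belongs to only one index $i$.

We find such primes by a Chebyshev-type count. Fix $i$ and put $N=P_i(t)/\gcd(a_i,b_i)$, so that $M<N\le M^{O(s)}$. A prime power $q^j$ divides $N$ for at most one residue class of $t$ modulo $q^j$. This has probability at most $q^{-j}+1/M$. Let $N'$ be the largest divisor of $N$ composed of primes dividing $\Delta$. Then

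$$\mathbb E\log N'\le\sum_{q\mid\Delta}\frac{\log q}{q-1}+\frac{\omega\cdot O(s\log M)}{M}.$$

The first term is at most $\sum_{j\le\omega}\log(j+1)/j=O((s+\log c)^2)$. The second is at most $1$ for large $c$. Since $\log N>cs^2$, Markov's inequality gives $\Pr[N'=N]\le0.01$ for large $c$.

A second application of Markov's inequality shows that, with probability at least $0.98$, at least $n/2$ of the $P_i(t)$ have a prime factor not dividing $\Delta$. The reduced denominator is then at least $2^{n/2}\ge2^{\kappa/2s}$. Finally, $p_x(y)$ is $\Phi$ divided by a positive integer, which cannot decrease the reduced denominator. $\square$

For (b), we recall the basic step of exact learning [2, 6, 9], with a proof for completeness. Let $F$ take values in any field. A *frame* gives each vtree node $m$ a set $I_m$ of assignments below $m$ and a set $J_m$ of assignments elsewhere, such that $F[I_m,J_m]$ is square and invertible. Empty sets are allowed. Define row vectors

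$$h_m(u)=F[u,J_m]\,F[I_m,J_m]^{-1}$$

at a leaf, and

$$h_m(u_l,u_r)=\big(h_l(u_l)\otimes h_r(u_r)\big)\,F[I_l\times I_r,J_m]\,F[I_m,J_m]^{-1}$$

at a node with children $l,r$. Then $H(w)=\sum_{i\in I_{\rm root}}h_{\rm root}(w)_i\,F(i)$ is a signed circuit whose states at $m$ are $I_m$.

**Lemma 2.** *Given $w$ with $H(w)\ne F(w)$, one can enlarge some pair $(I_m,J_m)$ using polynomially many field operations and evaluations of $F$.*

*Proof.* Let $w_m$ be the part of $w$ below $m$. Call an assignment $v$ outside $m$ *bad* if $F(w_m,v)\ne h_m(w_m)F[I_m,v]$. The empty assignment is bad at the root.

Suppose that $v$ is bad at an internal node $m$. If $(w_r,v)$ is bad at $l$, descend to $l$. If $(i,v)$ is bad at $r$ for some $i\in I_l$, descend to $r$. If neither holds, then

$$F(w_m,v)=\big(h_l(w_l)\otimes h_r(w_r)\big)F[I_l\times I_r,v].$$

As $v$ is bad, some $u\in I_l\times I_r$ must satisfy

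$$F(u,v)\ne F[u,J_m]\,F[I_m,J_m]^{-1}F[I_m,v].$$

If the descent reaches a leaf, this inequality holds with $u=w_m$. It says that a Schur complement is nonzero, so we may add $u$ to $I_m$ and $v$ to $J_m$. $\square$

*Proof of (b).* There are finitely many vtrees, and a nonzero rational function vanishes only on a null set. Hence, on some vtree, all minors of order $T+1$ at all nodes vanish identically. Take a maximal frame on that vtree over $\mathbb Q(\theta)$. Then $|I_m|\le T$, and $H=F$ by Lemma 2.

Every $F(w)$ is now a polynomial in a fixed collection of $s^{O(1)}T^3$ entries of $F$ and the reciprocals of the $O(s)$ determinants $\det F[I_m,J_m]$. Each entry is a quotient of polynomials of degree $O(s)$. Each determinant therefore has a numerator of degree $O(sT^2)$. Every pole polynomial divides the denominator of one of these entries or the numerator of one of these determinants. Their total degree is $s^{O(1)}T^3$. $\square$

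### A.3 Proof of Theorem 2

A *rectangle* is a product of a set of rows and a set of columns. In this section, products of matrices are entrywise. Rank is submultiplicative under such products, and subadditive over a partition into rectangles. The next lemma is the argument of Lovász and Saks [8].

**Lemma 3.** *Suppose that a matrix $G$ of rank at most $r\ge1$ vanishes on $n$ given rectangles. Its index set can be partitioned into at most $(n+1)^{1+\log r}$ rectangles, each of which either misses all $n$ rectangles or has $G=0$ throughout.*

*Proof.* If $G$ vanishes on $I\times J$, its block triangular form gives $\operatorname{rank}G[I,\cdot]+\operatorname{rank}G[\cdot,J]\le r$. So each given rectangle lies in a strip of rows or columns of rank at most $r/2$. Remove these strips one after another. This leaves a rectangle missing all the given ones, and produces at most $n$ rectangular pieces of rank at most $r/2$. Recurse on the pieces, stopping at rank zero. $\square$

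Call a set *simple* if it is a union of $s^{O(1)}$ rectangles. An intersection of boundedly many simple sets is simple.

**Lemma 4.** *If boundedly many simple sets have no common point in a rectangle, that rectangle can be partitioned into $s^{O(\log s)}$ rectangles, each missing one of the sets. In particular, a simple set with simple complement has an indicator of rank $s^{O(\log s)}$.*

*Proof.* Let $G$ be the sum of the indicators of the rectangles forming the first set. It vanishes on the intersection of the other sets. By Lemma 3, there is a partition into $s^{O(\log s)}$ rectangles, each missing either the first set or that intersection. In the latter case, induct on the number of sets. $\square$

*Proof of Theorem 2.* The rank at the root is at most one. Fix another node $m$, and split $w=(u,v)$ into the arguments below $m$ and the rest. It suffices to bound the rank over $\mathbb Q(\theta)$, since vanishing minors remain zero at all positive weights.

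**Step 1: Encoding blocks.** Each factor $f$ of $F$ has the form

$$f(u,v)=\sum_k f^{\rm in}_k(u)\,f^{\rm out}_k(v),$$

where $k$ ranges over the states at $m$. The inside polynomial sums over partial runs at and below $m$, and the outside polynomial over partial runs elsewhere. They use disjoint sets of weights, and all their nonzero coefficients are $1$. In particular, $f$ has rank at most $s$.

The *profile* of $f$ at $(u,v)$ consists of the set $\sigma$ of active states at $m$, together with the ratios

$$f^{\rm in}_k(u)/f^{\rm in}_l(u)\quad\text{and}\quad f^{\rm out}_k(v)/f^{\rm out}_l(v)\qquad(k,l\in\sigma).$$

The block at $m$ determines the profile, whichever factor it comes from. Indeed, it determines the posterior of the state at $m$, and hence $\sigma$ and the product of each pair of ratios. The two ratios use disjoint variables, so their product determines them up to a constant. That constant is fixed because all four polynomials have leading coefficient $1$ in any monomial order.

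Across all factors and arguments, there are $2^{O(s)}$ ratios. Give them distinct binary names of length $O(s)$. Encode a profile by the following $s^{O(1)}$ bits:

- for each $k$, whether $k\in\sigma$;
- for each $k,l$, each of their two ratios, and each position, whether $k,l\in\sigma$ and the name of that ratio has a $1$ there.

This *code* determines the profile. The set on which a given bit of a given factor equals $1$ is a rectangle, and its complement is a union of two rectangles. Consequently, the set on which two given factors have different codes is simple.

**Step 2: Inverting at the poles.** Let $\Lambda$ be the set of codes of poles containing a rule at $m$, so that $|\Lambda|\le\kappa$. For each $c\in\Lambda$, choose an active state $k(c)$. Wherever a denominator $D$ has code $c$,

$$\frac1{D(u,v)}=\frac{\gamma_c}{D^{\rm in}_{k(c)}(u)\,D^{\rm out}_{k(c)}(v)},\tag{1}$$

where $\gamma_c\in\mathbb Q(\theta)$ depends only on $c$. Extend the right side to a matrix of rank at most one by setting $1/0=0$.

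For $c'\in\Lambda$, the set where the code of $D$ dominates $c'$ bitwise is a rectangle. The matrix $(\mathbb 1[c\ge c'])_{c,c'\in\Lambda}$ is unitriangular in a suitable order. So, for each $c$, some linear combination $\delta_c$ of the indicators of these rectangles equals $\mathbb 1[\text{code}=c]$ at every point whose code lies in $\Lambda$.

Multiply the right side of (1) by $\delta_c$ and sum over $c$. For each denominator $D_j$, this gives a matrix $J_j$ of rank at most $\kappa^2$ such that

$$E_j:=1-J_jD_j$$

vanishes wherever the code of $D_j$ lies in $\Lambda$.

If we instead let $\Lambda$ contain the codes of all denominator blocks at $m$, then $J_j=1/D_j$ everywhere. This proves the bound in terms of $\kappa^*$. We continue with the original $\Lambda$.

**Step 3: Fixing the cancellations.** Substitute $1/D_j=J_j+E_j/D_j$ and expand:

$$F=\sum_S\Big(\prod_{j\notin S}J_j\Big)E_SF_S,\qquad E_S=\prod_{j\in S}E_j,\qquad F_S=\frac{\prod_iA_i}{\prod_{j\in S}D_j}.\tag{2}$$

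Fix a set $S$ of denominators. A *certificate* is one of the following boundedly many statements:

- a specified numerator is zero;
- for a specified injection $\mu$ from $S$ to the numerators, $D_j$ and $A_{\mu(j)}$ have the same code for every $j\in S$.

We claim that some certificate holds wherever $E_S\ne0$. Suppose that no numerator is zero at such a point. For $j\in S$, the code of $D_j$ is outside $\Lambda$, so its block at $m$ is not a pole. That block therefore occurs in at least as many numerators as denominators. Matching equal blocks gives the required injection.

The set where any one certificate fails is simple. Hence the set where all fail is simple, and $E_S$ vanishes on it. The rank of $E_S$ is $(s\kappa+s)^{O(1)}$. Lemma 3 gives a partition into

$$s^{O(\log(s\kappa+s))}=(s\kappa+s)^{O(\log s)}$$

rectangles, on each of which either $E_S=0$ or every point has a certificate. Use Lemma 4 to refine each rectangle of the second kind so that a single certificate holds throughout each part. The number of parts keeps the same form.

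**Step 4: Bounding the cancelled quotients.** We show that $F_S$ has rank $s^{O(\log s)}$ on each such part. This is immediate if a numerator vanishes. Otherwise, since unmatched numerators have rank at most $s$, it suffices to treat one quotient $A/D$ whose factors have equal profiles throughout the part.

Put $\alpha_k(u)=A_k^{\rm in}(u)/D_k^{\rm in}(u)$ wherever it is defined. Equality of profiles implies that $\alpha_k(u)$ has the same value $\alpha(u,v)$ for all active states $k$. There is at least one active state because $D\neq0$. Define $\alpha'(u,v)$ in the same way from the outside polynomials. Then $A/D=\alpha\alpha'$.

Order the states, and let $g(u,v)$ be the least state $l$, active or not, for which $\alpha_l(u)$ is defined and equals $\alpha(u,v)$. On the rectangle where a given state $k$ is active, $g$ depends only on $u$. These rectangles cover the part. Each level set of $g$, and its complement, is therefore a union of at most $s^2$ rectangles. By Lemma 4,

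$$\alpha(u,v)=\sum_l\mathbb 1[g(u,v)=l]\,\alpha_l(u)$$

has rank $s^{O(\log s)}$, where undefined values are read as zero. The same argument applies to $\alpha'$.

Summing over the parts shows that $E_SF_S$ has rank $(s\kappa+s)^{O(\log s)}$. Equation (2) completes the proof. $\square$

### A.4 Proofs of Proposition 2 and Theorem 3

*Proof of Proposition 2.* Start with the empty frame. For the current circuit $H$, compute

$$\sum_w\Big(H(w)\prod_jD_j(w)-\prod_iA_i(w)\Big)^2.$$

After expanding the square, this requires marginalizing products of boundedly many circuits on one vtree. The standard polynomial-time algorithms [14, 15] apply unchanged to signed weights.

If the sum is zero, then $H=F$. Otherwise, fix the arguments one at a time while keeping the remaining sum positive. This finds a $w$ with $H(w)\ne F(w)$, and Lemma 2 enlarges the frame. There are at most $sr$ enlargements. A final marginalization computes $\sum_w\lambda(w)H(w)$.

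Each entry of $F$ is computable in polynomial time. The weights of $H$ are recomputed in each round by linear algebra on such entries, so they have polynomial bit length. Every intermediate value in the marginalizations is an integer polynomial of degree $O(s)$ in polynomially many such numbers, with coefficients of polynomial length. All bit lengths are therefore polynomial. $\square$

*Proof of Theorem 3.* Theorem 2 and Proposition 2 show that (1) implies (2) and (3). The two parts of Theorem 1 give the converses, since the inputs in part (a) have length $s^{O(1)}$.

For the last assertion, some weight vector both has an answer of at most $T$ bits and satisfies the conclusion of Theorem 1(a). Thus $\kappa\le2sT$, and the upper bound applies. $\square$

### A.5 Proof of Proposition 3

We use the list-non-equality function from communication complexity [5, 7, 10]. Let $z=(u_1,\dots,u_n,v_1,\dots,v_n)$, with each coordinate taking $q=2^n$ values, and put

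$$L=\{z:u_i\ne v_i\text{ for all }i\}.$$

Call a Cartesian product of sets of values a *box*. The complement of $L$ is a union of $nq$ boxes. For independent uniformly random sets $B_i$, the box $\{u_i\in B_i,\ v_i\notin B_i\text{ for all }i\}$ lies in $L$ and contains any given point of $L$ with probability $4^{-n}$. There are at most $2^{2n^2}$ points, so $2n^24^n$ such boxes suffice to cover $L$.

Take a mixture with one fully factorized component for each nonempty box in these two covers. The component is supported on that box, with $X=1$ and $Y=\mathbb 1_L(z)$. Add one fully factorized component with $X=0$ and full support on the other variables. This architecture has size $s=2^{\Theta(n)}$. Choose a vtree with a node whose scope is $u_1,\dots,u_n$.

For $x=y=1$,

$$F_{\rm BD}(z)=C(z)\mathbb 1_L(z)=C(X{=}1,Y{=}1,z)+C(X{=}0,z)\mathbb 1_L(z).$$

Every entry is a polynomial in $\theta$, so there are no poles. The first term on the right has rank at most $s$. The second is a positive row and column scaling of the matrix of $\mathbb 1_L$. That matrix is the $n$th Kronecker power of the invertible $q\times q$ matrix $(\mathbb 1[a\ne b])$. The rank of $F_{\rm BD}$ is thus at least $2^{n^2}-s=s^{\Omega(\log s)}$. $\square$

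### A.6 Proof of Corollary 1

Fix $1\le i<n$, and let $m$ be the node with scope $V_{>i}$. Write $a$ for a prefix of length $i$ and $b$ for a completion. By Theorem 1(b), the formula $C(a,b)/C(a)$ has $\kappa\le s^{O(1)}T^3$ poles. We claim that there are at most $\kappa+s$ distinct conditionals $p(\cdot\mid a)$.

The conditional is a mixture of the normalized distributions of the states at $m$, weighted by their posterior. It is therefore determined by the block of $C(a)$ at $m$. Prefixes for which this block is a pole give at most $\kappa$ conditionals.

For any other prefix, full support implies that the block is also a block of $C(a,b)$ for every $b$. By Proposition 1, each active state $k$ at $m$ satisfies $p(k\mid a,b)=p(k\mid a)$. Bayes' rule gives $p(b\mid a)=p(b\mid a,k)$, which is the normalized distribution of state $k$. This gives at most $s$ further conditionals, proving the claim.

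Now create a root for $p$, and one sum node for each distinct conditional at each level. At the last level these are univariate distributions. At earlier levels, the node for $p(\cdot\mid a)$ has one child for each value $c$ of $V_{i+1}$. This child has weight $p(c\mid a)$, and is the product of $\mathbb 1[V_{i+1}=c]$ with the node for $p(\cdot\mid a,c)$. Both depend on $a$ only through $p(\cdot\mid a)$, so the construction is well defined. The resulting PC computes $p$, is strongly deterministic, and has size $s^{O(1)}T^3$. $\square$
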